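\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\QN}{\mathbb Q_N}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\RDA}{\mathrm{RDA}}
\newcommand{\CF}{\mathrm{CF}}

\title{Refitting the Imputed Loss:\\ Rates and Limit Laws for Regression Distributional Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
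Fan, Liu, Manzanares and Park (2026) describe two ways to impute the loss of an unlabeled observation. Distributional alignment (DA) integrates the loss against one fitted conditional distribution. Its regression version (RDA), which they do not analyze, regresses the loss on covariates and surrogates anew at each parameter value. We ask whether the two are interchangeable when the regression selects its own model. They are not. In a fixed Gaussian model, RDA with a pruned tree having $K$ candidate splits has error of order $K^{1/6}n^{-1/2}$ and a Chernoff limit, however slowly $K$ grows. Debiasing and cross-fitting do not in general restore the root-$n$ rate. Over all slightly perturbed penalized least squares learners with accuracy $\epsilon_n$, the exact worst-case rate of the cross-fitted estimator is $(\epsilon_n^2\log n/n)^{1/4}$. An ordinary chi-square pretest attains it up to the logarithm. Centering and rescaling the loss before each regression restores efficiency whenever the fits have error $\op(1/\sqrt{\log n})$. Neither upper bound needs convexity, an entropy condition, or continuity of the fit in the parameter.

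\medskip
\noindent\textbf{Keywords}: distribution alignment; prediction-powered inference; model selection; cube root asymptotics; cross-fitting
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that an outcome is recorded in a labeled sample, and that a machine-generated surrogate for it is also recorded in an unlabeled sample. \citet{fan} show that an $M$-estimator becomes efficient if each missing loss is replaced by its integral against a suitable estimate of the conditional law of the outcome. They call this distributional alignment (DA). In their Section 2.1 they also propose to skip the conditional law and regress the loss directly, once for each candidate parameter. This is regression distributional alignment (RDA). It needs neither a conditional sampler nor the score, which is hard to compute in their dynamic choice example. Their theory covers DA and its debiased form, DDA.

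Both DA and RDA estimate the same conditional expectation, so one might expect the same theory to hold for both. But most modern regression methods choose variables, splits or model size from the response, and in RDA the response changes with the parameter. We ask what these repeated choices do to the estimator.

\subsection{Model, Estimators, and Contributions}

Let $Y$ be the outcome and let $V=(X,\widehat Y)$ collect covariates and surrogates. We observe $Z_i=(Y_i,V_i)$ for $i\le n$ and $V_i$ for $n<i\le n+N$. The target $\theta_0$ minimizes $Q(\theta)=\E\ell_\theta(X,Y)$ over $\Theta\subset\R^p$. Let $\widehat\mu_\theta$ estimate $\mu_\theta(V)=\E[\ell_\theta\mid V]$ by regressing $\ell_\theta(X_i,Y_i)$ on $V_i$. The estimator $\widehat\theta_\RDA$ minimizes
\begin{equation}\label{eq:rda}
\widehat Q_\RDA(\theta)=\frac1{n+N}\Big\{\sum_{i\le n}\ell_\theta(X_i,Y_i)+\sum_{i>n}\widehat\mu_\theta(V_i)\Big\}.
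\end{equation}

We make three contributions. First, we show that RDA can lose the root-$n$ rate with standard learners, even when they converge almost at the parametric rate. We derive its limit law for a pruned tree and for a pretest (Theorems \ref{thm:tree} and \ref{thm:test}). With many surrogates, we also show that no bounded learner gives \eqref{eq:rda} the efficient local expansion (Proposition \ref{prop:any}).

Second, we find the exact worst-case rate after debiasing and cross-fitting (Theorem \ref{thm:rate}). Up to a factor $(\log n)^{1/4}$, which is necessary, it is the geometric mean of the parametric rate and the learner's rate $\epsilon_n$. The reason is that debiasing leaves an error of order $\epsilon_n/\sqrt n$. This is negligible in an estimating equation. But a criterion varies by only $1/n$ over a root-$n$ neighborhood, and model selection can make the error jump inside a small neighborhood of $\theta_0$.

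Third, we show that regressing a normalized loss difference restores efficiency for the same learners (Theorem \ref{thm:center}). This still requires only evaluations of the loss.

\subsection{Related Literature}

Augmenting a criterion with predictions goes back to the missing data literature \citep{rrz} and underlies prediction-powered inference \citep{ppi,ji}. General theory for semiparametric $M$-estimation allows nuisance functions that depend on the parameter, under smoothness conditions on that dependence \citep{il}. In debiased machine learning \citep{dml}, \citet{bcfh} handle a continuum of lasso regressions inside estimating equations. \citet{kmu} observe that such a continuum can be unstable and costly, and avoid it by fitting at one pilot value. We are not aware of an earlier sharp rate or limit law for a criterion whose imputed part is refitted with model selection.

Several of our ideas have precedents. The instability of model selection is emphasized by \citet{breiman}. Irregular numerical error in a criterion is a known concern in structural estimation \citep{mcfadden,dfs}; here the irregularity persists under exact computation. Cube root asymptotics are due to \citet{chernoff} and \citet{kp}, and are known for estimated split points of trees \citep{by}. In our example the split points are fixed and the estimand is a mean. Finally, random linear perturbations are used to regularize nonconvex problems in smoothed analysis \citep{mo} and online learning \citep{sn}. Our upper bound combines that idea with the parametrization of monotone maps of \citet{minty}.

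\subsection{Organization and Notation}

Section \ref{sec:est} defines the learners, estimators and examples. Section \ref{sec:theory} states the results, Section \ref{sec:comp} compares them with existing proposals, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

We write $\Pn,\QN$ for the labeled and unlabeled empirical measures and $\G_n,\G_N$ for their empirical processes. Put $M=n+N$, $r_n=n/N$, $b_n=N/M$ and $\|f\|_M^2=M^{-1}\sum_{i\le M}f(V_i)^2$. The Euclidean norm is $\|\cdot\|$, and $\varphi_\tau$ is the $N(0,\tau^2)$ density. Positive constants $c,C$ may change between lines. An estimator is any point whose criterion is within $n^{-2}$ of the infimum. Probabilities are outer probabilities where needed.

\section{Regression Alignment in $M$-Estimation}\label{sec:est}

The following assumption holds throughout.

\begin{assumption}[Sampling]\label{as:samp}
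The $Z_i$, $i\le M$, are i.i.d., and $Y_i$ is observed only for $i\le n$. Moreover $r_n\to r\in(0,\infty)$, so that $b_n\to b=1/(1+r)$.
\end{assumption}

\subsection{Least Squares Learners}

Given a training set $I$ and responses $(R_i)_{i\in I}$, a \emph{least squares learner} returns a minimizer, assumed to exist, of
\begin{equation}\label{eq:ls}
\sum_{i\in I}\{R_i-f(V_i)\}^2+\pen(f)-2\sum_{i\le M}\xi_if(V_i).
\end{equation}
The penalty is an arbitrary map into $[0,\infty]$. It may depend on the training set and its observations, but not on $\theta$. This covers exact least squares over any class of trees or networks, best subset selection, and the lasso.

A \emph{plain} learner has $\xi=0$. A \emph{perturbed} learner draws the $\xi_i$ independently and uniformly from $[-n^{-4},n^{-4}]$, once for all $\theta$. The perturbation serves to break near ties. We use plain learners in $\widehat\theta_\RDA$ and perturbed learners in the two estimators below.

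\subsection{Cross-Fitted and Centered Estimators}

Take $n$ even and split the labeled sample into halves $I_1,I_2$. Let $\Delta_kf$ be $\QN f$ minus the average of $f$ over the labeled observations outside $I_k$. Let $\widehat\mu^k_\theta$ be the fit of $\ell_\theta$ on $I_k$. The debiased, cross-fitted estimator $\widehat\theta_\CF$ minimizes
\begin{equation}\label{eq:cf}
\widehat Q_\CF(\theta)=\Pn\ell_\theta+\frac{b_n}2\sum_{k=1}^2\Delta_k\widehat\mu^k_\theta .
\end{equation}

For the centered version, let $\widetilde\theta_k$ be a root-$n$ consistent estimator computed from $I_k$, such as the ordinary $M$-estimator. Put
\[
d_k(\theta)=\|\theta-\widetilde\theta_k\|+n^{-1/2},\qquad
R^k_\theta=\frac{\ell_\theta-\ell_{\widetilde\theta_k}}{d_k(\theta)},\qquad
\bar R^k_\theta=\frac{\mu_\theta-\mu_{\widetilde\theta_k}}{d_k(\theta)} .
\]
Let $\widehat f^k_\theta$ be the fit of $R_\theta^k$ on $I_k$. The estimator $\widehat\theta_{\mathrm C}$ minimizes \eqref{eq:cf} with $d_k(\theta)\widehat f_\theta^k$ in place of $\widehat\mu_\theta^k$.

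\subsection{Illustrative Examples}

The first two examples use a mean and a binary surrogate. Refitting could be avoided for this loss, but it is the simplest case in which to test the general method. Let $X$ be uniform on $[0,1]$, let $\widehat Y$ be uniform on $\{-1,1\}$, and let $\varepsilon\sim N(0,1)$, all independent. For a fixed $\rho\in\R$, set
\begin{equation}\label{eq:model}
Y=\rho\widehat Y+\varepsilon,\qquad \ell_\theta=\tfrac12(Y-\theta)^2,\qquad\Theta=[-1,1].
\end{equation}
Then $\theta_0=0$ and $\mu_\theta=\frac12(1+\rho^2+\theta^2)-\theta\rho\widehat Y$. Write $\tau^2=\operatorname{Var}(\ell_0\mid V)=\rho^2+\frac12$.

Divide $[0,1]$ into $K$ equal bins, where $K\to\infty$ and $K\le n^{1-c}$ for some $c>0$. Both learners fit $f=\alpha_j+\gamma_j\widehat y$ on bin $j$. We say that bin $j$ is \emph{split} if $\gamma_j\ne0$. Ties go to the smaller model.

\begin{example}[Pruned Tree]\label{ex:tree}
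Let $\pen(f)=\lambda^2\#\{j:\gamma_j\neq0\}$ for a fixed $\lambda>0$. This is cost-complexity pruning, and $\lambda^2=2\tau^2$ gives Mallows' $C_p$.
\end{example}

\begin{example}[Pretest]\label{ex:test}
Let $\pen(f)=\tau^2(K+z\sqrt{2K})\one\{\gamma\ne0\}$ for a fixed $z>0$. All bins are split if the joint chi-square test of $\gamma=0$ rejects at the normal critical value $z$. Otherwise none is.
\end{example}

Both learners have error $\Op(\sqrt{K/n})$ uniformly in $\theta$; see Appendix \ref{app:ex}. Since the intercepts are free, the plain fits satisfy $\Pn(\ell_\theta-\widehat\mu_\theta)=0$ for every $\theta$. Thus the analogue of the no-bias condition of \citet{fan} holds exactly.

\begin{example}[Many Surrogates]\label{ex:many}
Let $V=(W_1,\dots,W_D)$ consist of $D=D_n$ independent uniform signs. Under $\Pp_l$, let $Y=\rho W_l+\varepsilon$, with $\rho\ne0$ fixed and $\varepsilon$ as above. The index $l$ is unknown. The loss is $\frac12(Y-\theta)^2$ or $|Y-\theta|$.
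\end{example}

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Regularity Conditions}

\begin{assumption}[Loss]\label{as:loss}
(i) $\Theta$ is compact, and $\theta_0$ is an interior point and the unique minimizer of $Q$. For a positive definite $H$, $Q(\theta_0+t)-Q(\theta_0)=\frac12t^\top Ht+o(\|t\|^2)$.
(ii) $|\ell_\theta-\ell_{\theta'}|\le L\|\theta-\theta'\|$ with $\E(L^2+\ell_{\theta_0}^2)<\infty$. Almost surely, $\ell_\theta$ has a derivative $s_0$ at $\theta_0$.
\end{assumption}

\begin{assumption}[Accuracy]\label{as:acc}
For $k=1,2$, $\sup_\theta\|\widehat\mu^k_\theta-\mu_\theta\|_M=\Op(\epsilon_n)$, where $n^{-1/2}\le\epsilon_n\to0$.
\end{assumption}

\begin{assumption}[Accuracy after Centering]\label{as:cen}
For $k=1,2$, $\sup_\theta\|\widehat f^k_\theta-\bar R^k_\theta\|_M=\op(1/\sqrt{\log n})$.
\end{assumption}

Assumption \ref{as:loss} allows nonconvex losses and quantile regression, and holds in all three examples. The other two assumptions concern only prediction error. They say nothing about how the fit varies with $\theta$.

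Let $\varsigma_0=\E[s_0\mid V]$ and $S_n=\G_n(s_0-b_n\varsigma_0)+b_n\sqrt{r_n}\,\G_N\varsigma_0$. \citet{fan} prove efficiency by showing that their criteria satisfy
\begin{equation}\label{eq:lan}
n\{\widehat Q(\theta_0+t/\sqrt n)-\widehat Q(\theta_0)\}=t^\top S_n+\tfrac12t^\top Ht+\op(1)
\end{equation}
uniformly for bounded $t$. The resulting covariance matrix is
\[
\Sigma_r=H^{-1}\{\operatorname{Var}(s_0)-b\operatorname{Var}(\varsigma_0)\}H^{-1}.
\]

\subsection{Asymptotic Theory for RDA}

Let $\mathbb W$ be a standard two-sided Brownian motion. The law of $\mathbb C=\arg\min_u\{u^2+\mathbb W(u)\}$ is Chernoff's distribution.

\begin{theorem}[Chernoff Limit]\label{thm:tree}
In Example \ref{ex:tree}, put $c_\lambda=b\lambda^2\varphi_\tau(\lambda)$.
\begin{enumerate}
\item[(i)] If $\rho\ne0$, then $\sqrt n\,K^{-1/6}\,\widehat\theta_\RDA\rightsquigarrow2(|\rho|c_\lambda)^{1/3}\,\mathbb C$.
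\item[(ii)] If $\rho=0$ and $K/\sqrt n\to\infty$, then $(n^2/K)^{1/3}\,\widehat\theta_\RDA\rightsquigarrow2(\sqrt{2/\pi}\,c_\lambda)^{1/3}\,\mathbb C$.
\item[(iii)] If $\rho=0$ and $K/\sqrt n\to0$, then $\sqrt n\,\widehat\theta_\RDA\rightsquigarrow N(0,1)$.
\end{enumerate}
\end{theorem}

In cases (i) and (ii), RDA converges more slowly than the labeled sample mean. Any interval $\widehat\theta_\RDA\pm\Op(n^{-1/2})$ has coverage tending to zero. Cases (ii) and (iii) meet where the learner's rate is $n^{-1/4}$. Case (i) shows that an informative surrogate can remove this threshold altogether.

To see where the rate in (i) comes from, move $\theta$ by $t/\sqrt n$. About $t\sqrt K$ pruning decisions flip, and each changes $n\widehat Q_\RDA$ by an amount of order one with a random sign. Their sum balances the drift $t^2$ at $t=K^{1/6}$. A single large decision does more damage.

\begin{theorem}[Pretest]\label{thm:test}
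In Example \ref{ex:test}, let $\rho\neq0$. Let $G_1,G_2$ be independent standard normal variables and put $\Gamma=\sqrt2\,\tau^2(z-G_1)_+/\rho^2$. Then
\[
\sqrt n\,K^{-1/4}\,|\widehat\theta_\RDA|\rightsquigarrow\sqrt\Gamma\;\one\{2\tau\sqrt b\,G_2<-\Gamma\}.
\]
Moreover, $\liminf_n\Pp(|\widehat\theta_\CF|>K^{1/4}/\sqrt n)>0$.
\end{theorem}

Jumps are not the only obstacle. A learner adapts to the conditional mean of the loss, whereas efficiency depends on the conditional mean of the score. The next result applies to arbitrary learners, including continuous and randomized ones.

\begin{proposition}[Arbitrary Learners]\label{prop:any}
In Example \ref{ex:many}, obtain $\widehat\mu_\theta$ by applying one algorithm to the pairs $(V_i,\ell_\theta(Y_i))_{i\le n}$. Suppose that its output is bounded by a constant and that
\[
n\,\E\{\widehat\mu_0(V)-\mu_0(V)\}^2=o(D)
\]
for an independent draw $V$. Then there is $c>0$ such that, for all but $o(D)$ indices $l$, the remainder in \eqref{eq:lan} for $\widehat Q_\RDA$ at $t=1$ exceeds $c$ in absolute value with $\Pp_l$-probability at least $c$.
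\end{proposition}

The risk condition says that the learner improves on the rate $D/n$ of least squares on all surrogates. It is automatic when $D/n\to\infty$. The proposition concerns the criterion and does not give the law of its minimizer.

\subsection{The Exact Rate under Cross-Fitting}

\begin{theorem}[Worst-Case Rate]\label{thm:rate}
Put $\delta_n^*=(\epsilon_n^2\log n/n)^{1/4}$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:loss} and \ref{as:acc}, every perturbed least squares learner gives $\|\widehat\theta_\CF-\theta_0\|=\Op(\delta_n^*)$.
\item[(ii)] In model \eqref{eq:model} with $\rho=1$, for every sequence $n^{-1/2}\le\epsilon_n\to0$, there is such a learner that satisfies Assumption \ref{as:acc} and has $\Pp(|\widehat\theta_\CF|>c\,\delta_n^*)\to1$.
\end{enumerate}
\end{theorem}

The learner in (ii) is built for the purpose. The pretest, for which $\epsilon_n=\sqrt{K/n}$, attains the same rate apart from the logarithm.

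\begin{remark}[Uniformity]
At a fixed $\theta$, Chebyshev's inequality suggests an error of order $\epsilon_n/\sqrt n$ in the criterion. The difficulty in (i) is the supremum over a continuum of separate fits. A union bound over a class with entropy $n\epsilon_n^2$ gives the error $\epsilon_n^2$, and hence only the rate $\epsilon_n$. We show that the fits actually selected have entropy $O(\log n)$, whatever the class. The proof also allows the penalty to be chosen at each $\theta$ from polynomially many candidates, for example by cross-validation.
\end{remark}

\subsection{Efficiency after Centering}

\begin{theorem}[Asymptotic Normality]\label{thm:center}
Under Assumptions \ref{as:loss} and \ref{as:cen}, every perturbed least squares learner gives
\[
\sqrt n(\widehat\theta_{\mathrm C}-\theta_0)=-H^{-1}S_n+\op(1)\rightsquigarrow N(0,\Sigma_r).
\]
\end{theorem}

The centered criterion still jumps, but its jumps near $\theta_0$ are multiplied by a factor of order $n^{-1/2}$. The theorem applies to the perturbed versions of Examples \ref{ex:tree} and \ref{ex:test}.

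\section{Comparisons with Existing Proposals}\label{sec:comp}

\subsection{Distributional Alignment}

Our results do not contradict \citet{fan}, whose first step is fitted once. Consider model \eqref{eq:model} with $\rho\ne0$, and apply either learner once to the response $Y$. The split statistics are then the $B_j$ of Appendix \ref{app:ex}, which are uniformly of order $\sqrt{n/K}$. So every bin is split with probability tending to one, and DA is the post-stratified mean. This equals $\rho M^{-1}\sum_{i\le M}\widehat Y_i$ plus a term that, given all $V_i$, is centered normal with variance $\{1+\op(1)\}/n$. Its asymptotic variance is $1+(1-b)\rho^2=\Sigma_r$. The same learner is therefore efficient in DA and not root-$n$ consistent in RDA.

\subsection{Recalibrated and Localized Estimators}

\citet{ji} and \citet{kmu} regress the score or estimating function at a pilot value. Our centered estimator borrows their use of a pilot. When the score is available, their methods are cheaper. Theorems \ref{thm:rate} and \ref{thm:center} show that in $M$-estimation the pilot also has a statistical role. It removes the level $\ell_{\theta_0}$ of the loss, which does not affect the target but does affect model selection. Once the level is removed and the difference is rescaled, refitting has no first-order cost.

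\section{Conclusion}\label{sec:concl}

Regressing the loss at each parameter value is not equivalent to integrating it against one fitted distribution. With an adaptive learner it can change both the rate and the limit law, and cross-fitting guarantees only the rate $\delta_n^*$. Our examples rule out a general root-$n$ theorem; they do not show that every application fails. We have not determined the worst-case rate without sample splitting, or treated the case $r=0$.

\appendix

\section{Proofs for General Learners}

We first count the solutions of a perturbed optimization problem. We then bound the criterion error uniformly and compare with an oracle criterion.

\begin{lemma}[Local Count of Solutions]\label{lem:count}
Let $\Psi:\R^M\to(-\infty,\infty]$ be finite somewhere, and let $\mathcal S(y)=\arg\max_x\{y^\top x-\Psi(x)\}$. Let $\xi$ be uniform on $[-\sigma,\sigma]^M$. Fix $y_0$ and $0<\eta\le R$, and put $\kappa=\sigma\eta/(4RM^2)$. Let $\mathcal N$ be the largest size of an $\eta$-separated subset of
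\[
\{x:\|x\|\le R,\ x\in\mathcal S(y)\text{ for some $y$ with }\|y-y_0-\xi\|\le\kappa\}.
\]
Then $\E\mathcal N\le e^2$.
\end{lemma}

\begin{proof}
Put $t=\sigma/(2RM)$ and $\varrho=t\eta/2$, so that $\kappa=\varrho/M$. If $x\in\mathcal S(y)$ and $x'\in\mathcal S(y')$, adding the two optimality inequalities gives $(y-y')^\top(x-x')\ge0$. Hence
\begin{equation}\label{eq:minty}
\|(y+tx)-(y'+tx')\|^2\ge\|y-y'\|^2+t^2\|x-x'\|^2 .
\end{equation}
So $y+tx\mapsto y$ is well defined and $1$-Lipschitz. By Kirszbraun's theorem it extends to a $1$-Lipschitz map $J$ on $\R^M$, which does not depend on $\xi$.

Write $v=y_0+\xi$. Take $\eta$-separated points $x_a\in\mathcal S(y_a)$ as in the statement. By \eqref{eq:minty}, the open balls of radius $\varrho$ around the points $y_a+tx_a$ are disjoint. Every $u$ in one of these balls satisfies
\[
\|J(u)-v\|\le\varrho+\kappa,\qquad \|u-v\|\le\varrho+\kappa+tR\le\sigma/M .
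\]
In particular $u$ lies in the cube $\mathcal C=y_0+(1+1/M)[-\sigma,\sigma]^M$. With $\omega$ the volume of the unit ball,
\[
\mathcal N\,\omega\varrho^M\le\int_{\mathcal C}\one\{\|J(u)-v\|\le\varrho+\kappa\}\,du .
\]
The integrand has expectation at most $\omega(\varrho+\kappa)^M/(2\sigma)^M$. Thus $\E\mathcal N\le(1+1/M)^{2M}\le e^2$.
\end{proof}

\begin{lemma}[Uniform Error Bound]\label{lem:unif}
Fix $k$. Let the functions $R_\theta(Z)$ and $\bar R_\theta(V)$ depend on the data only through $I_k$. Suppose that, with probability tending to one, the maps $\theta\mapsto R_\theta(Z_i)$, $i\in I_k$, and $\theta\mapsto\bar R_\theta(V_i)$, $i\le M$, are bounded by $n^2$ and are $n^2$-Lipschitz on the compact set $\Theta$. Let $\widehat f_\theta$ be a perturbed fit of $R_\theta$ on $I_k$. If $\sup_\theta\|\widehat f_\theta-\bar R_\theta\|_M=\Op(\epsilon_n)$ with $n^{-1/2}\le\epsilon_n\to0$, then
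\[
\sup_\theta|\Delta_k(\widehat f_\theta-\bar R_\theta)|=\Op\big(\epsilon_n\sqrt{\log n/n}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Identify a function with its vector of values at $V_1,\dots,V_M$. Let $y_\theta$ have entries $R_\theta(Z_i)$ on $I_k$ and zero elsewhere. Put
\[
2\Psi(x)=\sum_{i\in I_k}x_i^2+\inf\{\pen(f):f(V_i)=x_i\text{ for all }i\le M\}.
\]
Expanding \eqref{eq:ls} shows that $\widehat f_\theta\in\mathcal S(y_\theta+\xi)$. With probability tending to one, all the vectors $\widehat f_\theta-\bar R_\theta$ therefore lie in
\[
\mathcal E=\{x-\bar R_\theta:\ \theta\in\Theta,\ x\in\mathcal S(y_\theta+\xi),\ \|x\|\le n^3\}.
\]

Condition on the data, and take $\sigma=n^{-4}$, $\eta=1/n$ and $R=n^3$ in Lemma \ref{lem:count}. Then $1/\kappa$ is polynomial in $n$. On the Lipschitz event, $\{y_\theta\}$ is covered by $n^C$ balls of radius $\kappa$, and $\{\bar R_\theta\}$ by $n^C$ balls of radius $1/n$. Apply Lemma \ref{lem:count} to each of the former and use Markov's inequality. With probability tending to one, $\mathcal E$ has a $(2/n)$-net of size $n^C$, for a larger $C$. The same holds for the union of these sets over polynomially many penalties.

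\emph{Step 2.} The pairs $(V_i,\xi_i)$, $i\notin I_k$, are exchangeable given the training fold. Permuting them permutes the coordinates of $\mathcal E$. Hence we may take the held-out labeled indices to be a uniformly random subset of $I_k^c$ of size $n/2$, independent of $\mathcal E$. Let $\iota_i$ be its indicators and put $\pi_n=n/(n+2N)$. Then
\[
\Delta_kx=-\Big(\frac1N+\frac2n\Big)\sum_{i\notin I_k}(\iota_i-\pi_n)x_i .
\]
The $\iota_i$ are independent Bernoulli$(\pi_n)$ variables conditioned on their sum equaling its mode $n/2$. That event has probability at least $1/(M+1)$. By Hoeffding's inequality, the sum in the display exceeds $u\|x\|$ in absolute value with probability at most $2(M+1)e^{-2u^2}$.

Take $u=C\sqrt{\log n}$ and a union bound over the net. With probability tending to one,
\[
|\Delta_kx|\le C\sqrt{\log n}\,\|x\|/n+C/n\qquad\text{for all }x\in\mathcal E .
\]
Since $\|x\|=\sqrt M\|x\|_M$, the claim follows.
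\end{proof}

\begin{lemma}[Oracle Criterion]\label{lem:oracle}
Under Assumption \ref{as:loss}, $Q^o(\theta)=\Pn\ell_\theta+b_n(\QN-\Pn)\mu_\theta$ satisfies \eqref{eq:lan}. Moreover, uniformly on $\Theta$,
\[
Q^o(\theta)-Q^o(\theta_0)\ge c\|\theta-\theta_0\|^2-\Op(1/n).
\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto\mu_\theta$ is Lipschitz with constant $\E[L\mid V]$. By dominated convergence it has derivative $\varsigma_0$ at $\theta_0$. We use two facts about any family $g_\theta$ with a square integrable Lipschitz constant and an almost sure derivative $\dot g$ at $\theta_0$ \citep[Lemma 19.31 and the proof of Corollary 5.53]{vdv}:
\[
\sup_{\|t\|\le A}\big|\G_n\{\sqrt n(g_{\theta_0+t/\sqrt n}-g_{\theta_0})-t^\top\dot g\}\big|=\op(1),\qquad
\E\sup_{\|\theta-\theta_0\|\le u}|\G_n(g_\theta-g_{\theta_0})|\le Cu .
\]
Apply them to $\ell_\theta$, and to $\mu_\theta$ in both samples. The first fact gives \eqref{eq:lan}.

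By compactness, $Q(\theta)-Q(\theta_0)\ge2c\|\theta-\theta_0\|^2$ on $\Theta$. Apply the second fact and Markov's inequality on dyadic shells. The centered part of $Q^o(\theta)-Q^o(\theta_0)$ exceeds $c\|\theta-\theta_0\|^2$ in absolute value somewhere on $\|\theta-\theta_0\|\ge A/\sqrt n$ with probability at most $C/A$. On the remaining ball it is $\Op(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Since $\frac12(\Delta_1+\Delta_2)=\QN-\Pn$, we have
\[
\widehat Q_\CF(\theta)-Q^o(\theta)=\frac{b_n}2\sum_k\Delta_k(\widehat\mu^k_\theta-\mu_\theta).
\]
Lemma \ref{lem:unif} applies with $R_\theta=\ell_\theta$ and $\bar R_\theta=\mu_\theta$; its bounds of $n^2$ follow from Markov's inequality. Lemma \ref{lem:oracle} then gives $\|\widehat\theta_\CF-\theta_0\|^2=\Op(\epsilon_n\sqrt{\log n/n})$.

(ii) Put $t_n=\sqrt{b/20}\,\delta_n^*$, so that $t_n\to0$ and $nt_n^2\to\infty$. Assign distinct Rademacher functions $e_\gamma$ on $[0,1]$ to the points $\gamma\in n^{-1}\mathbb Z$. The $e_\gamma(X)$ are independent uniform signs. Let
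\[
\phi_\gamma(x)=\epsilon_n\,e_\gamma(x)\,\one\{|\gamma|>t_n\}\,\one\{x\ne X_i\text{ for all }i\in I_1\}.
\]
On $I_1$, use least squares over the functions $\alpha+\gamma\widehat y+\phi_\gamma(x)$ with $\alpha\in\R$ and $\gamma\in n^{-1}\mathbb Z$. On $I_2$, use the same class without $\phi_\gamma$.

In either fold, the ordinary least squares slope $\gamma^*_\theta$ of $\ell_\theta$ on $\widehat Y$ is affine in $\theta$. It equals $-\theta+\Op(n^{-1/2})$ uniformly. After profiling out $\alpha$, the residual sum of squares is $\{1+\op(1)\}(n/2)(\gamma-\gamma_\theta^*)^2$ plus a term free of $\gamma$. The perturbation moves the center of this parabola by $\Op(n^{-4})$ and adds $O(n^{-3})$ through $\phi_\gamma$. So, with probability tending to one, the fitted slope $\widehat\gamma_\theta$ is within $1/n$ of $\gamma_\theta^*$, and equals it whenever $\gamma_\theta^*$ is a grid point. Assumption \ref{as:acc} follows. Moreover, with $\widehat\gamma_\theta$ taken from $I_1$, uniformly in $\theta$,
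\[
\widehat Q_\CF(\theta)-Q^o(0)=\tfrac12\theta^2+\theta\,\Op(n^{-1/2})+\tfrac{b_n}2\Delta_1\phi_{\widehat\gamma_\theta}+\Op(1/n).
\]
The following statements hold with probability tending to one. On $|\theta|\le t_n/2$ we have $\phi_{\widehat\gamma_\theta}=0$, so the display is at least $-t_n^2$. The interval $[2t_n,3t_n]$ contains at least $\sqrt n$ values of $\theta$ at which $\gamma_\theta^*$ takes distinct grid values beyond $t_n$. These grid values are independent of all $X_i$.

The corresponding variables $\Delta_1e_\gamma$ are i.i.d.\ with variance at least $2/n$. By the Berry--Esseen theorem, each is below $-\sqrt{\log n/n}$ with probability at least $n^{-1/3}$ for large $n$. Hence one of them is, with probability tending to one. At that $\theta$ the display is at most $5t_n^2-9t_n^2$. Therefore $|\widehat\theta_\CF|>t_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:center}]
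The response $R^k_\theta$ is bounded by $L$ and is $2\sqrt nL$-Lipschitz in $\theta$. The same holds for $\bar R_\theta^k$ with $\E[L\mid V]$. So Lemma \ref{lem:unif} applies with some $\epsilon_n=o(1/\sqrt{\log n})$. Up to a term free of $\theta$, the centered criterion equals
\[
Q^o(\theta)+\frac{b_n}2\sum_kd_k(\theta)\Delta_k(\widehat f^k_\theta-\bar R^k_\theta)
=Q^o(\theta)+\op(n^{-1/2})\big(\|\theta-\theta_0\|+n^{-1/2}\big),
\]
uniformly on $\Theta$. By Lemma \ref{lem:oracle}, $\widehat t=\sqrt n(\widehat\theta_{\mathrm C}-\theta_0)$ is $\Op(1)$ and \eqref{eq:lan} holds. Comparing the criterion at $\widehat t$ and at $t^*=-H^{-1}S_n$ gives $(\widehat t-t^*)^\top H(\widehat t-t^*)\le\op(1)$. The central limit theorem for $S_n$ finishes the proof.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\subsection{The Criterion in Bins}

Let $n_{j\pm}$ and $N_{j\pm}$ count the labeled and unlabeled observations in bin $j$ with $\widehat Y=\pm1$. Let $n_j,N_j$ be the bin totals and put $m_j=n_{j+}n_{j-}/n_j$. All counts are positive with probability tending to one. Define
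\[
\psi_j(v)=\one\{x\in\text{bin }j\}\,\frac{n_{j-}\one\{\widehat y=1\}-n_{j+}\one\{\widehat y=-1\}}{n_j\sqrt{m_j}} .
\]
In the labeled sample, these vectors are orthonormal and orthogonal to the bin indicators. Splitting bin $j$ therefore adds $T_j(\theta)\psi_j$ to the fit and lowers the residual sum of squares by $T_j(\theta)^2$, where
\[
T_j(\theta)=U_j-\theta B_j,\qquad U_j=\tfrac12\sum_{i\le n}\psi_j(V_i)Y_i^2,\qquad B_j=\sum_{i\le n}\psi_j(V_i)Y_i .
\]
Let $\bar Y_j$ be the labeled mean in bin $j$, and put $\check\theta=\sum_j(n_j+N_j)\bar Y_j/M$. Up to a term free of $\theta$,
\begin{equation}\label{eq:crit}
n\widehat Q_\RDA(\theta)=\frac n2(\theta-\check\theta)^2+\sum_{j\text{ split at }\theta}w_jT_j(\theta),\qquad
w_j=\frac{nN_j}{M\sqrt{m_j}}\Big(\frac{N_{j+}}{N_j}-\frac{n_{j+}}{n_j}\Big).
\end{equation}

We can now check the accuracy claims. The fully split fit consists of cell means, and its error is $\Op(\sqrt{K/n})$ uniformly in $\theta$. For both learners, the omitted splits have $\sum T_j^2\le CK$, and $\max_j\|\psi_j\|_M^2=\Op(1/n)$. So both have error $\Op(\sqrt{K/n})$. The same argument applies to $R^k_\theta$, which is affine in $Y$ with slope at most one in absolute value. The perturbation amounts to changing each cell mean by $O(n^{-3})$, independently of $\theta$.

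With probability tending to one, all ratios $Kn_j/n$ and $KN_j/N$ are within $(\log n)^{-2}$ of one. For the analysis of RDA we condition on such totals, which makes the bins independent. Then $\check\theta$ has mean zero and variance $\{1+\rho^2+o(1)\}/n$, and it is normal if $\rho=0$.

Given the counts, $B_j-2\rho\sqrt{m_j}$ is standard normal. So the events
\[
A_j=\big\{|n_{j+}/n_j-\tfrac12|\le(\log n)^{-2},\ |B_j-2\rho\sqrt{m_j}|\le\log n\big\}
\]
hold for all $j$ with probability tending to one. Unless stated otherwise, we set $(w_j,U_j,B_j)=0$ outside $A_j$. Put $\beta_n=|\rho|\sqrt{n/K}$ if $\rho\neq0$, and $\beta_n=1$ if $\rho=0$. In both cases $K\beta_n^2\le Cn$.

\begin{lemma}[One Bin]\label{lem:bin}
The following hold uniformly in $j$ and in the totals.
\begin{enumerate}
\item[(a)] The reflection $(\widehat Y,Y)\mapsto(-\widehat Y,-Y)$ in bin $j$ preserves the law of the data and the event $A_j$. It maps $(w_j,U_j,B_j)$ to $(-w_j,-U_j,B_j)$.
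\item[(b)] Let $q_j$ be the density of $U_j$ given the counts and $B_j$. Uniformly on $A_j$, $\|q_j-\varphi_\tau\|_\infty+\|q_j'-\varphi_\tau'\|_\infty\to0$.
\item[(c)] The vector $(w_j,U_j,B_j/\beta_n)$ converges in law, with all moments, to a vector with independent coordinates. The first two are $N(0,b)$ and $N(0,\tau^2)$. The third is $\operatorname{sign}\rho$ if $\rho\ne0$, and $N(0,1)$ if $\rho=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. For (b), write each cell mean of $Y^2$ as a variance plus a squared mean. This gives
\[
U_j=\frac{\sqrt{m_j}}2\Big(\frac{\chi^2_{n_{j+}-1}}{n_{j+}}-\frac{\chi^2_{n_{j-}-1}}{n_{j-}}\Big)+B_j\bar\varepsilon_j+\frac{n_{j-}-n_{j+}}{2n_j}\cdot\frac{B_j(B_j-2\rho\sqrt{m_j})}{\sqrt{m_j}},
\]
where $\bar\varepsilon_j\sim N(0,1/n_j)$ is the mean error in the bin. Given the counts, the two chi-square variables, $\bar\varepsilon_j$ and $B_j$ are independent.

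On $A_j$, the first term tends in law to $N(0,\frac12)$. The second is conditionally normal with variance $B_j^2/n_j\to\rho^2$. The third is $O(1/\log n)$. So the conditional characteristic function tends to that of $N(0,\tau^2)$ along any sequence of conditioning values in $A_j$. For large $n$, its modulus at $t$ is at most
\[
(1+m_jt^2/n_{j+}^2)^{-(n_{j+}-1)/4}\le(1+t^2/30)^{-2}.
\]
Fourier inversion and dominated convergence give (b).

For (c), note that $m_j\sim n/(4K)$ on $A_j$. The binomial central limit theorem then gives $w_j\rightsquigarrow N(0,b)$. Independence in the limit follows from (b) and the conditional law of $B_j$. All moments are bounded, as they are for standardized binomial and chi-square variables.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}

We use two results of \citet[Section 7 and Theorem 10.6]{pollard}. Consider independent processes $\zeta_j$ on an interval, each with monotone paths and an envelope $F_j$. Such an array has pseudodimension at most one, so it is manageable in his sense. First,
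\[
\E\sup\Big|\sum_j(\zeta_j-\E\zeta_j)\Big|\le C\Big(\sum_j\E F_j^2\Big)^{1/2}.
\]
Second, suppose that $\sum_j\E F_j^2=O(1)$, that $\sum_j\E F_j^4\to0$, that the covariances of the sum converge, and that $\sum_j\E\{\zeta_j(u)-\zeta_j(u')\}^2$ converges uniformly to a multiple of $|u-u'|$. Then the centered sum converges weakly to a continuous Gaussian process.

Let $h(x)=x\one\{|x|>\lambda\}$. Put
\[
\zeta_j(\theta)=w_j\{h(U_j-\theta B_j)-h(U_j)\},\qquad\Xi=\sum_j\zeta_j .
\]
Each $\zeta_j$ has monotone paths. By \eqref{eq:crit}, the estimator minimizes $\frac n2\theta^2-n\theta\check\theta+\Xi(\theta)$.

\emph{Step 1: the mean.} For a function $q$, let $g_q(x)=\int_{-\lambda}^\lambda t\,q(t+x)\,dt$. Conditioning on the counts and $B_j$,
\[
\E\zeta_j(\theta)=-\E\big[w_j\{\theta B_j+g_{q_j}(\theta B_j)-g_{q_j}(0)\}\big].
\]
The reflection changes the sign of $w_j$, preserves $B_j$, and maps $g_{q_j}(x)$ to $-g_{q_j}(-x)$. Averaging over it gives
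\[
\E\zeta_j(\theta)=-\tfrac12\E\big[w_j\{g_{q_j}(\theta B_j)+g_{q_j}(-\theta B_j)-2g_{q_j}(0)\}\big].
\]
Since $g_{\varphi_\tau}$ is odd, we may replace $q_j$ by $q_j-\varphi_\tau$ here. Differentiation gives $\|g_q''\|_\infty\le2\lambda\|q'\|_\infty+2\|q\|_\infty$. By Lemma \ref{lem:bin}, $|\E\zeta_j(\theta)|\le o(1)\theta^2\beta_n^2$. Hence $|\E\Xi(\theta)|\le o(1)n\theta^2$ uniformly in $\theta$.

\emph{Step 2: the rate.} The function $h$ is the sum of a $1$-Lipschitz function and $\lambda\one\{x>\lambda\}-\lambda\one\{x<-\lambda\}$. So an envelope of $\zeta_j$ on $|\theta|\le t$ is
\[
F_j(t)=|w_j|\Big(t|B_j|+\lambda\sum_\pm\one\{|U_j\pm\lambda|\le t|B_j|\}\Big).
\]
By Lemma \ref{lem:bin}, $\E F_j(t)^k\le C\{(t\beta_n)^k+t\beta_n\}$ for $k=2,4$. Therefore
\begin{equation}\label{eq:max}
\E\sup_{|\theta|\le t}|\Xi-\E\Xi|\le C\big(t\beta_n\sqrt K+\sqrt{tK\beta_n}\big).
\end{equation}
Put $\delta=(K\beta_n/n^2)^{1/3}$ and $\bar\delta=\max(\delta,n^{-1/2})$. For large $n$ and $|\theta|\ge8|\check\theta|$, the objective is at least $n\theta^2/8-|\Xi-\E\Xi|$. It is zero at $\theta=0$. By \eqref{eq:max}, such a $\theta$ in the shell $2^{l-1}\bar\delta\le|\theta|\le2^l\bar\delta$ is a near-minimizer with probability at most $C2^{-l}$. Summing over large $l$ gives $\widehat\theta_\RDA=\Op(\bar\delta)$.

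In case (iii), $\bar\delta=n^{-1/2}$ for large $n$. Step 1 and \eqref{eq:max} give $\Xi=\op(1)$ uniformly on root-$n$ neighborhoods of zero. Hence $\sqrt n(\widehat\theta_\RDA-\check\theta)=\op(1)$, which proves (iii).

\emph{Step 3: the limit.} In cases (i) and (ii), we have $n\delta^2\to\infty$ and $(n\delta^2)^2=K\delta\beta_n$. Also $\delta\beta_n$ is $O(K^{-1/3})$ in case (i) and $O(n^{-1/3})$ in case (ii). So $\delta|B_j|\to0$ uniformly on $A_j$.

Consider $\zeta_j(u\delta)-\zeta_j(u'\delta)$ for bounded $u,u'$. The Lipschitz part of $h$ contributes a second moment $O(\delta^2\beta_n^2)=o(\delta\beta_n)$. The jump part has absolute value $\lambda|w_j|$ if $U_j$ lies in one of two intervals near $\pm\lambda$, each of length $|u-u'|\delta|B_j|$. It is zero otherwise. By Lemma \ref{lem:bin}, uniformly in $u,u'$,
\[
\frac1{(n\delta^2)^2}\sum_j\E\{\zeta_j(u\delta)-\zeta_j(u'\delta)\}^2\to2c_\lambda a\,|u-u'| ,
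\]
where $a=\lim\E|B_j|/\beta_n$ equals $1$ in case (i) and $\sqrt{2/\pi}$ in case (ii). The squared means are negligible by Step 1. The rescaled envelopes have second moments with bounded sum, and fourth moments with sum $O\{(n\delta^2)^{-2}\}$. Finally, $\check\theta/\delta=\op(1)$.

So the objective at $u\delta$, divided by $n\delta^2$, converges weakly on compact sets to $\frac12u^2+\sqrt{2c_\lambda a}\,\mathbb W(u)$. This process has an almost surely unique minimizer. By Brownian scaling, the minimizer has the law of $2(c_\lambda a)^{1/3}\mathbb C$. Since $\widehat\theta_\RDA/\delta$ is tight, the argmax theorem \citep[Theorem 2.7]{kp} shows that it converges to this law. Substituting $\delta$ gives (i) and (ii). \qed

\subsection{Proof of Theorem \ref{thm:test}}

\emph{Step 1: RDA.} All bins are split exactly when $\sum_jT_j(\theta)^2>\tau^2(K+z\sqrt{2K})$. By Lemma \ref{lem:bin}, the sums $\sum_jU_jB_j$ and $\sum_jw_jB_j$ have mean zero and variance $O(n)$. The lemma also gives
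\[
n^{-1}\sum_jB_j^2\to_{\Pp}\rho^2,\qquad K^{-1}\sum_jw_j^2\to_{\Pp}b,\qquad K^{-1}\sum_jw_j^4=\Op(1).
\]

The loss $\ell_0$ has the same law for both values of $\widehat Y$. So, given all $V_i$, the untruncated $U_j$ are independent with mean zero and variance exactly $\tau^2$. Their third moments tend to zero and their higher moments are bounded. Lyapunov's theorem gives
\[
(G_{1n},G_{2n}):=\Big(\frac{\sum_j(U_j^2-\tau^2)}{\tau^2\sqrt{2K}},\ \frac{\sum_jw_jU_j}{\tau\sqrt{bK}}\Big)\rightsquigarrow(G_1,G_2).
\]

Put $\theta=uK^{1/4}/\sqrt n$. In the next two displays, the $\op(1)$ coefficients do not depend on $u$. The test rejects exactly when
\[
\{\rho^2+\op(1)\}u^2+\op(1)u>\sqrt2\,\tau^2(z-G_{1n}).
\]
Up to a constant, \eqref{eq:crit} divided by $\sqrt K$ is
\[
\tfrac12u^2+\op(1)u+\{\tau\sqrt b\,G_{2n}+\op(1)u\}\one\{\text{reject}\}.
\]
Pass to an almost surely convergent version of the coefficients. If $G_1>z$, the test eventually rejects for all $u$, and the minimizer tends to zero. If $G_1<z$, the acceptance region is an interval with endpoints tending to $\pm\sqrt\Gamma$. The infimum inside it tends to zero and is approached only as $u\to0$. The infimum outside it tends to $\Gamma/2+\tau\sqrt b\,G_2$ and is approached only as $|u|\to\sqrt\Gamma$. Comparing the two proves the first claim.

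\emph{Step 2: cross-fitting.} Form $\psi^k_j,U^k_j,B^k_j$ from $I_k$, and put $w_j^k=\frac12nb_n\Delta_k\psi_j^k$. The perturbation changes each $U_j^k$ by $O(n^{-5/2})$ and the unsplit criterion by a constant, so it can be ignored.

The terms of $n\widehat Q_\CF$ that are linear in $\theta$ come from $n\Pn Y$ and from $n\Delta_k$ applied to the split or unsplit fit of $Y$ on $I_k$. Their coefficients are $\Op(\sqrt n)$ by Chebyshev's inequality given $I_k$. Thus, up to a constant and uniformly for $|u|\le2$,
\[
\frac{n\widehat Q_\CF}{\sqrt K}=\tfrac12u^2+\sum_kJ_k\one\{\text{test $k$ rejects}\}+\op(1),\qquad J_k=\frac1{\sqrt K}\sum_jw_j^kU_j^k .
\]
Test $k$ is as in Step 1, with $\rho^2/2$ in place of $\rho^2$ and its own statistic $G_{1n}^k$.

With probability tending to one, each $\psi_j^k$ takes two values of opposite signs and of order $\sqrt{K/n}$, each on a set of probability $1/(2K)$. Given $I_k$, we then have $\E(w_j^k)^2\ge c$ and $\E(w_j^k)^4\le C$. By the Paley--Zygmund and Markov inequalities, the event
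\[
K^{-1}\sum_{j,k}(w_j^k)^2\ge c',\qquad K^{-1}\sum_{j,k}(w_j^k)^4\le C'
\]
has probability bounded away from zero for suitable $c',C'$. It depends only on the $V_i$. Given the $V_i$ on this event, Lyapunov's theorem shows that $G_{1n}^1$, $G_{1n}^2$ and $J_1+J_2$ are asymptotically independent and normal. Their variances are bounded above and away from zero.

Hence, with probability bounded away from zero, $J_1+J_2<-3$ and $\sqrt2\,\tau^2(z-G_{1n}^k)\in(\rho^2,\frac32\rho^2)$ for both $k$. Apart from an event of vanishing probability, both tests then accept on $|u|\le1$ and reject at $u=2$. The rescaled criterion is at least $\op(1)$ on $|u|\le1$ and at most $-1+\op(1)$ at $u=2$. The second claim follows. \qed

\subsection{Proof of Proposition \ref{prop:any}}

Put $\theta_n=n^{-1/2}$ and $\gamma_l(\theta)=\int\widehat\mu_\theta(v)v_l\,dP_V(v)$. Under $\Pp_l$, the variable $|Y|=|\rho+W_l\varepsilon|$ is independent of $V$, and its law does not depend on $l$. So $\mu_0$ is constant, and $\widehat\mu_0$ has the same law for every $l$. Bessel's inequality gives $n\sum_l\E\gamma_l(0)^2=o(D)$. Hence $n\E\gamma_l(0)^2\to0$ uniformly over all but $o(D)$ indices. Fix such an $l$.

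Computing $\widehat\mu_{\theta_n}$ amounts to computing $\widehat\mu_0$ after shifting every $\varepsilon_i$ by $-\theta_n$. The likelihood ratio of this shift has second moment $\exp(n\theta_n^2)=e$. By the Cauchy--Schwarz inequality,
\[
\sqrt n\,\E_l|\gamma_l(\theta_n)|\le\{e\,n\,\E\gamma_l(0)^2\}^{1/2}\to0 .
\]

For either loss, $\varsigma_0=-c_\rho W_l$ with $c_\rho\ne0$. Condition on the labeled sample and on the two fits. The remainder $\mathcal R$ in \eqref{eq:lan} is then a constant plus
\[
b_nr_n\sum_{i>n}(\widehat\mu_{\theta_n}-\widehat\mu_0-\theta_n\varsigma_0)(V_i).
\]
The summands are i.i.d.\ and bounded. Projecting them on $W_l$ shows that the conditional variance $v$ of $\mathcal R$ satisfies
\[
v\ge b_n^2r_n\big[\sqrt n\{\gamma_l(\theta_n)-\gamma_l(0)\}+c_\rho\big]^2\to_{\Pp}b^2rc_\rho^2>0 .
\]
Let $\mathcal R'$ be a conditionally independent copy of $\mathcal R$. Then $\mathcal R-\mathcal R'$ has second moment $2v$ and fourth moment at most $12v^2+Cv$. When $v$ is bounded away from zero, the Paley--Zygmund inequality shows that $|\mathcal R-\mathcal R'|>\sqrt v$ with conditional probability at least $c$. Hence $|\mathcal R|>\sqrt v/2$ with conditional probability at least $c/2$. \qed

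\end{document}
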